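\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Assmp}{Assumption}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eE}{\mathbb{E}}
\newcommand{\zZ}{\mathbb{Z}}
\newcommand{\up}{\underline{p}}
\newcommand{\refmark}{\par\vskip 2mm\noindent\hangindent=20pt\hangafter=1 }
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bf Posterior Consistency for Hidden Markov Models\\[4pt] of Unknown and Growing Order}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\Large\bf Abstract}\end{center}
We study nonparametric higher order hidden Markov models in which the latent state depends on a bounded number of lags at unknown positions. Posterior consistency for marginal densities is known when the order is fixed. We prove it for all orders $o(T)$, where $T$ is the sample size. The result needs no identifiability condition and no stronger assumption on the emission prior. Only the true chain has to satisfy a forgetting condition, which is automatic at fixed order. Under rank conditions, and with a penalty on the number of lags, the posterior also selects the true lags. It then recovers the transition probabilities and the emission densities at the rate of density estimation from independent data, for orders up to $(1/2-\zeta)T$. The constant $1/2$ is sharp, and consistency can fail if the number of lags is unrestricted.

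\vskip 4mm
\noindent\underline{\bf Some Key Words}: Bayesian nonparametrics, Higher order hidden Markov models, Identifiability, Lag selection, Posterior contraction.

\medskip\noindent
\underline{\bf Short/Running Title}: Hidden Markov Models of Growing Order

\section{Introduction}

A hidden Markov model (HMM) describes observations $\{y_t\}$ as conditionally independent emissions from a latent sequence $\{c_t\}$ with $C$ states. In a higher order HMM (HOHMM), the latent dynamics obey
\[
p(c_t\mid c_{t-1},c_{t-2},\dots)=p(c_t\mid c_{t-j},\,j\in S)
\]
for a finite set of lags $S$. We call $q=\max S$ the order. Seasonal series suggest models in which $S$ is small but $q$ is large and unknown.

The asymptotic theory of Bayesian HMMs has mostly concerned $q=1$. Gassiat and Rousseau (2014) obtained rates for marginal densities with parametric emissions, and Vernet (2015a,b) proved consistency and rates with nonparametric emissions. Moss and Rousseau (2024) transferred $L_1$ rates from the marginals to the emission densities through an inversion inequality. An $L_2$ inequality of this type is due to De Castro, Gassiat and Lacour (2016). Sarkar and Dunson (2018) proposed tensor factorization priors for HOHMMs and extended Vernet's consistency theorem to any fixed $q$, with transition probabilities at least $\up>0$. Their theorem does not cover growing orders, rates or lag selection. For directly observed mixture transition distribution models, Ost and Takahashi (2023) recovered sparse lag sets by a frequentist method when $q$ is proportional to the sample size.

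Two obstacles arise when the chain is hidden and $q$ grows. The first is mixing. The tests behind the Bayesian results above use the mixing rate of each alternative. Rewriting the model in blocks of length $q$ gives the minorization constant $(C\up)^q$, which is of no use once $q$ exceeds a multiple of $\log T$.\footnote{The supplement of Sarkar and Dunson (2018) states the bound $(1-C\up)^m$, free of $q$, for the $m$th mixing coefficient. This fails for a chain whose only lag is a large $q$, since its dependence at distance $q$ does not decay with $q$. For fixed $q$, only constants are affected. We do not use that bound.} Sparsity does not remove the problem, because three lags suffice to simulate the nonergodic automaton of Toom (1980) on a large torus. The second obstacle is identifiability. The lemma of Sarkar and Dunson (2018), built on Alexandrovich, Holzmann and Leister (2016), assumes a known order and uses $(2C^q+1)q$ consecutive observations.

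We overcome the first obstacle with tests that use no mixing under the alternative. Sums of boundedly many lags form sets whose boundary is small relative to their size, wherever the lags lie. On such a set, a deviation that is exponentially rare under the truth is much less rare under the alternative, whatever the surrounding states are. This comparison of boundary and volume is inspired by proofs that concentration implies uniqueness of Gibbs measures (Chazottes et al., 2020; Chazottes and Redig, 2022). We overcome the second obstacle with an inversion inequality that involves a bounded number of observations and has constants free of $q$.

Section 2 gives the model, the two theorems and three counterexamples. Section 3 discusses what remains open. All proofs are in the Supplementary Materials.

\section{Sparse Higher Order Hidden Markov Model}

\subsection{Transition Probabilities and Emission Distributions}

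Fix $C\ge2$, $s\ge1$ and $0<\up<1/C$, and let $\cC=\{1,\dots,C\}$. A parameter $\theta=(S,p,f)$ has three parts. The lag set $S$ consists of positive integers, with $1\le|S|\le s$. The transition tensor satisfies $p(b\mid x)\ge\up$ for $b\in\cC$ and $x\in\cC^S$, and need not vary with every lag in $S$. The vector $f=(f_1,\dots,f_C)$ lists the emission densities with respect to a measure $\lambda$ on $\cY$. Under $P_\theta$, $\{c_t\}_{t\in\zZ}$ is the unique stationary chain with transitions $p(c_t\mid c_{t-S})$. Given this chain, the $y_t$ are independent with densities $f_{c_t}$.

To compare tensors with different lag sets, we view them as functions of the whole past. Let
\[
\|p-p'\|=\max_x\sum_b|p(b\mid x)-p'(b\mid x)|,\qquad d(f,f')=\max_c\|f_c-f'_c\|_1 ,
\]
and write $\cN(\delta,\cF,d)$ for covering numbers. The influence $\delta_j(p)$ of lag $j$ is the largest total variation distance between $p(\cdot\mid x)$ and $p(\cdot\mid x')$ over pasts that differ only at lag $j$.

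The data $y_{1:T}$ follow $P_0=P_{\theta_0}$, where $\theta_0=(S_0,p_0,f_0)$ and $q_0=\max S_0$. The prior is $\Pi=\Pi_P\times\Pi_F$, with $\Pi_P$ on $(S,p)$ and $\Pi_F$ on $f$. \emph{We allow $S_0$, $p_0$ and $\Pi_P$ to depend on $T$}, while $f_0$ and $\Pi_F$ are fixed.

For finite $V\subset\zZ$, let $D_V(\theta_0,\theta)$ be the $L_1$ distance between the densities of $y_V$ under $\theta_0$ and $\theta$. Put
\[
D_{\ell,r}(\theta_0,\theta)=\max\{D_V(\theta_0,\theta):V\subset[0,r],\ |V|\le\ell\}.
\]
For $r\ge\ell-1$, this dominates the distance $D_\ell$ between laws of $\ell$ consecutive observations used by Sarkar and Dunson (2018). For $\ell>s$ and $r\ge q_0$, it also controls the joint law of an observation and all its important lags.

\subsection{Posterior Consistency}

\begin{Assmp}\label{a:forget}
There is a constant $\Gamma$ such that, for each $T$, there are numbers $G(u)\ge0$ with $G(0)=1$ and $\sum_{u\ge0}G(u)\le\Gamma$ having the following property. Two copies of the true chain, started from histories on $(-\infty,0]$ that differ only at time $0$, can be coupled so that $P(c_u\ne c'_u)\le G(u)$ for all $u\ge0$.
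\end{Assmp}

This assumption concerns only the truth. It always holds when $q_0$ is bounded. For arbitrary $q_0$, it holds under the Dobrushin condition
\begin{equation}\label{eq:dob}
\textstyle\sum_{j\in S_0}\delta_j(p_0)\le\bar\delta\quad\text{for a constant }\bar\delta<1,
\end{equation}
also used by Ost and Takahashi (2023). Both facts are checked in Section S.1.

\begin{Assmp}\label{a:prior}
For every $\delta>0$, the following hold.
\begin{enumerate}[label=\alph*.]
\item $\log\Pi_P(S=S_0,\|p-p_0\|<\delta)=o(T)$ and $\Pi_F\{\max_c KL(f_{c,0},f_c)<\delta\}>0$.
\item There are sets $\cF_T$ and $\beta>0$ with $\Pi_F(\cF_T^c)\le e^{-\beta T}$ and $\log\cN(\delta,\cF_T,d)\le\delta T$ for large $T$.
\item There is $\beta>0$ with $\Pi_P(\max S>\delta T)\le e^{-\beta T}$ for large $T$.
\end{enumerate}
\end{Assmp}

\begin{Thm}\label{t:cons}
Let Assumptions \ref{a:forget} and \ref{a:prior} hold and let $q_0=o(T)$. For every $\ell\ge1$, $\epsilon>0$ and $r_T=o(T)$,
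\[
\Pi\{\theta:D_{\ell,r_T}(\theta_0,\theta)<\epsilon\mid y_{1:T}\}\to1
\]
in $P_0$-probability. The convergence is almost sure if $\theta_0$ does not depend on $T$.
\end{Thm}

Theorem 1 of Sarkar and Dunson (2018) is the case $S=S_0=\{1,\dots,q\}$, $s=q$, $r_T=\ell-1$. Indeed, Assumptions \ref{a:forget} and \ref{a:prior}c are then automatic, and their Assumption 1b implies \ref{a:prior}a. Their Assumption 1c, applied with a small enough $\epsilon$, implies \ref{a:prior}b.

Theorem \ref{t:cons} also covers their tensor factorization prior with no upper bound on the order. Give lag $j\ge1$ a rank $k_j\in\cC$ with weight $e^{-\varphi jk_j}$, set $S=\{j:k_j>1\}$, and condition on $1\le|S|\le s$. Use truncated Dirichlet cores and Dirichlet mode matrices, with fixed hyper-parameters common to all lags. Then $\max S$ has an exponential tail. The event that $S=S_0$ with all ranks equal to $C$ has probability $e^{-O(q_0)}$. Given this event, the law of the tensor depends only on $|S_0|$ and has full support in a compact set. Thus the conditions on $\Pi_P$ hold for every $q_0=o(T)$.

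\subsection{Contraction Rates and Lag Selection}

For a configuration $x$ of the lags in $S_0\setminus\{q_0\}$, define the $C\times C$ matrix
\[
Q_x(a,b)=p_0(b\mid c_{t-q_0}=a,\ x).
\]

\begin{Assmp}\label{a:rank}
For a constant $\rho>0$, the following hold.
\begin{enumerate}[label=\alph*.]
\item The densities $f_{1,0},\dots,f_{C,0}$ are linearly independent.
\item Every principal minor of every $Q_x$ has modulus at least $\rho$.
\item $\delta_j(p_0)\ge\rho$ for all $j\in S_0$.
\end{enumerate}
\end{Assmp}

The full rank condition of Sarkar and Dunson (2018) amounts to $\det Q_x\ne0$ for all $x$. For $C=2$, part b is its uniform version. For general $C$, parts b and c hold, with some $\rho$, for Lebesgue almost every tensor.

\begin{Assmp}\label{a:rate}
For a sequence $\epsilon_T\to0$ with $T\epsilon_T^2\ge\log T$, the following hold.
\begin{enumerate}[label=\alph*.]
\item $\Pi_P\{\max S\le(1/2-\zeta)T\}=1$ for a constant $\zeta>0$, and $\log\Pi_P(S=S_0)=o(T)$.
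\item $\Pi_P(\|p-p_0\|\le T^{-2}\mid S=S_0)\,\Pi_F(B_T)\ge e^{-T\epsilon_T^2}$, where
\[
B_T=\Big\{f:\int f_{c,0}\{\log(f_{c,0}/f_c)\}^k\,d\lambda\le\epsilon_T^2\ \text{ for } c\in\cC,\ k=1,2\Big\}.
\]
\item There are sets $\cF_T'$ with $\Pi_F(f\notin\cF_T')\le e^{-7T\epsilon_T^2}$ and $\log\cN(\epsilon_T,\cF'_T,d)=O(T\epsilon_T^2)$.
\end{enumerate}
\end{Assmp}

Let $\Delta(\theta_0,\theta)=\min_\sigma\{\|p^\sigma-p_0\|+d(f^\sigma,f_0)\}$, where $\sigma$ ranges over relabelings of the states.

\begin{Thm}\label{t:rate}
Let Assumptions \ref{a:forget}, \ref{a:prior}b, \ref{a:rank} and \ref{a:rate} hold. The following limits hold in $P_0$-probability.
\begin{enumerate}[label=(\roman*)]
\item For every $\epsilon>0$, $\Pi\{S\supseteq S_0,\ \Delta(\theta_0,\theta)<\epsilon\mid y_{1:T}\}\to1$.
\item If $\Pi_P(S\supsetneq S_0)\le e^{-6T\epsilon_T^2}\Pi_P(S=S_0)$, then for a constant $K$,
\[
\Pi\{S=S_0,\ \Delta(\theta_0,\theta)\le K\epsilon_T\mid y_{1:T}\}\to1 .
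\]
On this set, $D_V(\theta_0,\theta)\le K\Gamma|V|\epsilon_T$ simultaneously for all finite $V\subset\zZ$.
\item If (\ref{eq:dob}) holds and $\Pi_P(S=S_0)\ge e^{-T\epsilon_T^2}$, then for each $\ell$ there is a constant $K$ with
\[
\Pi\{D_{\ell,T/2}(\theta_0,\theta)\le K\epsilon_T\mid y_{1:T}\}\to1 .
\]
\end{enumerate}
\end{Thm}

The conditions on $\Pi_F$ are the usual ones for independent observations (Ghosal, Ghosh and van der Vaart, 2000). For example, Dirichlet mixtures of Normals give $\epsilon_T=T^{-\alpha/(2\alpha+1)}$, up to a logarithmic factor, for univariate $\alpha$-smooth densities under the tail conditions of Shen, Tokdar and Ghosal (2013).

For the transitions, one may draw $p$ uniformly given $S$, and give each admissible $S\subset[1,(1/2-\zeta)T]$ a weight $e^{-\varphi_T|S|}$. There are at most $T^s$ such sets. Suppose that $T\epsilon_T^2/\log T$ exceeds a large constant. The choice $\varphi_T=0$ then meets the prior condition in (iii). The choice $\varphi_T=T/\log T$ meets the condition in (ii) whenever $\epsilon_T^2\log T\to0$. Neither choice uses the true lags or the smoothness of the emissions.

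\subsection{Limits of the Results}

\begin{Prop}\label{p:lim}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Theorem \ref{t:cons} is false without a bound on $|S|$, even for a fixed prior and independent fair coin tosses observed without noise.
\item For every $q\ge T/2$, there are two parameters with lag set $\{q\}$ that give the same law to $y_{1:T}$ but are at $D_{\{0,2q\}}$ distance at least $1/32$. Both satisfy Assumptions \ref{a:forget} and \ref{a:rank} with absolute constants.
\item There is a first order HMM, with a positive invertible transition matrix and linearly independent emissions, whose observed process is also a second order HMM with the same $C$ and a different set of emission densities.
\end{enumerate}
\end{Prop}

By (ii), no method can extend the parameter recovery in Theorem \ref{t:rate} to all orders up to $T/2$. By (iii), full rank cannot replace Assumption \ref{a:rank}b in Theorem \ref{t:rate}(i).

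\section{Discussion}

With boundedly many lags and a true chain that forgets its past, the posterior stays consistent for orders almost as large as the sample. Under rank conditions, the positions of the lags have no effect on the nonparametric rate.

We have kept the finite state space and the lower bound $\up$ of Sarkar and Dunson (2018). Theorem \ref{t:cons} concerns a bounded number of coordinates, and we do not obtain polynomial rates without identifiability. Exact selection in Theorem \ref{t:rate}(ii) uses a penalty that may be stronger than necessary. Finally, the counterexample in Proposition \ref{p:lim}(i) uses about $\log T$ lags. How fast $s$ may grow in Theorem \ref{t:cons} remains open.

\clearpage
\begin{center}{\LARGE Supplementary Materials}\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

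Section S.1 collects standard tools in the form we need, and Sections S.2--S.4 prove the results of Section 2. Constants never depend on $T$ or on the positions of the lags. Sums and differences of sets are elementwise, and $\bar S=S\cup\{0\}$.

\section{Background}

We first check the two cases of Assumption \ref{a:forget}. At each step, with probability $C\up$, both copies can draw the same uniform state. After $q_0$ such steps in a row they can be kept together forever. Hence $G(u)=\{1-(C\up)^{q_0}\}^{\lfloor u/q_0\rfloor}$ is admissible, with sum $q_0(C\up)^{-q_0}$. Under (\ref{eq:dob}), use a maximal coupling at each step. The disagreement probabilities are then bounded by the solution of $G(u)=\sum_j\delta_j(p_0)G(u-j)$ for $u\ge1$, with $G(0)=1$ and $G(u)=0$ for $u<0$. Its sum is at most $1/(1-\bar\delta)$.

We use the Azuma--Hoeffding inequality in the following form. If the increments of a martingale lie, conditionally on the past, in intervals of lengths $w_t$, then their sum has modulus at least $x$ with probability at most $2\exp(-2x^2/\sum w_t^2)$. McDiarmid's bounded differences inequality is a special case. Part (a) below follows the coupling method of Chazottes et al.\ (2007) and Kontorovich and Ramanan (2008).

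\begin{Lem}\label{l:conc}
Let Assumption \ref{a:forget} hold and let $V,F\subset\zZ$ be finite and nonempty.
\begin{enumerate}[label=(\alph*)]
\item For $g:\cY^V\to[0,1]$ and $x>0$,
\[
P_0\Big\{\Big|\frac1{|F|}\sum_{t\in F}g(y_{t+V})-\eE_0g(y_V)\Big|\ge x\Big\}\le4\exp\Big(-\frac{|F|x^2}{2\Gamma^2|V|^2}\Big).
\]
\item For every $\theta$, $D_V(\theta_0,\theta)\le\Gamma|V|\,\Delta(\theta_0,\theta)$.
\end{enumerate}
\end{Lem}

\begin{proof}
Let $\Psi$ depend on finitely many hidden states, and change by at most $b_v$ when $c_v$ changes. Put $\Psi_t=\eE_0(\Psi\mid c_{\le t})$, defined for every history through $p_0$. By Assumption \ref{a:forget}, changing $c_t$ changes $\Psi_t$ by at most $w_t=\sum_{u\ge0}G(u)b_{t+u}$. Young's inequality gives $\|w\|_k\le\Gamma\|b\|_k$ for $k=1,2$. Also $\Psi_t\to\eE_0\Psi$ uniformly as $t\to-\infty$, because the chain has finite order and positive transitions.

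(a) Changing $y_v$ changes $\Phi=\sum_{t\in F}g(y_{t+V})$ by at most $b_v=|\{t\in F:v\in t+V\}|$, and $\sum b_v^2\le|V|^2|F|$. The same bounds apply to $\Psi=\eE_0(\Phi\mid c)$. Apply McDiarmid's inequality to $\Phi-\Psi$ given $c$, and the Azuma--Hoeffding inequality to $\Psi-\eE_0\Psi$, each at level $|F|x/2$.

(b) Let $\Psi$ be a function of $c_V$ with values in $[0,1]$, so that $\|w\|_1\le\Gamma|V|$. We have
\[
|\eE_\theta(\Psi_t-\Psi_{t-1})|=\Big|\eE_\theta\sum_a(p-p_0)(a\mid c_{<t})\Psi_t(c_{<t},a)\Big|\le\tfrac12\|p-p_0\|w_t .
\]
Summing over $t$ shows that the laws of $c_V$ are within $\Gamma|V|\,\|p-p_0\|$ in $L_1$. Changing the emissions adds at most $|V|d(f,f_0)$. Now minimize over relabelings.
\end{proof}

\begin{Lem}\label{l:net}
Let $|V|\le\ell$, $0<\delta<1$, and let $\cF$ be a set of emission vectors. There is a family of at most $(3/\delta)^{C^\ell}\cN(\delta,\cF,d)$ indicator functions of $y_V$ such that, for every $\theta$ with $f\in\cF$, some member $g$ satisfies
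\[
\eE_\theta g-\eE_0g\ge D_V(\theta_0,\theta)/2-(\ell+1)\delta .
\]
\end{Lem}

\begin{proof}
Take $\delta$-nets of $\cF$ and of the probability vectors on $\cC^V$ in $L_1$. Each pair of centers defines a mixture density for $y_V$, and one of these is within $(\ell+1)\delta$ of the density under $\theta$. Let $g$ indicate the set where that mixture exceeds the true density.
\end{proof}

Let $R_\theta$ be the likelihood ratio of $y_{1:T}$ under $\theta$ and $\theta_0$, and let $I_T=\int R_\theta\,d\Pi$. As in Schwartz (1965), for any set $U$ and any test $\phi$,
\begin{equation}\label{eq:post}
\Pi(U\mid y_{1:T})\le\phi+J_T/I_T,\qquad \eE_0J_T\le\int_U\eE_\theta(1-\phi)\,d\Pi,
\end{equation}
where $J_T=(1-\phi)\int_UR_\theta\,d\Pi$.

\begin{Lem}\label{l:den}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let Assumption \ref{a:prior}a hold and $q_0=o(T)$. For every $\beta>0$, $I_T\ge e^{-\beta T}$ with probability tending to one. For fixed $\theta_0$, this holds almost surely for all large $T$.
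\item Under Assumptions \ref{a:forget} and \ref{a:rate}, $I_T\ge\frac12\Pi_P(S=S_0)e^{-5T\epsilon_T^2}$ with probability tending to one.
\end{enumerate}
\end{Lem}

\begin{proof}
Let $B$ be the product neighborhood in Assumption \ref{a:prior}a or \ref{a:rate}b, including the condition $S=S_0$, and let $\bar\Pi=\Pi(\cdot\mid B)$. Write $\nu_0$ for the true law of $c_{1:T}$ and $\bar\nu$ for the $\bar\Pi$-average of its laws under $\theta$. Put
\[
\xi_c(y)=\int\log\frac{f_{c,0}(y)}{f_c(y)}\,d\bar\Pi,\qquad
L=\frac{\bar\nu(c_{1:T})}{\nu_0(c_{1:T})}\exp\Big\{-\sum_{t=1}^T\xi_{c_t}(y_t)\Big\}.
\]
By Jensen's inequality, $L$ is at most the $\bar\Pi$-average of the likelihood ratio of $(c_{1:T},y_{1:T})$. Hence $\eE_0(L\mid y_{1:T})\le I_T/\Pi(B)$. The conditional Markov inequality gives
\begin{equation}\label{eq:den}
P_0\{I_T<T^{-2}\Pi(B)L\}\le T^{-2}.
\end{equation}

(a) For $\delta<\up$, we have $\bar\nu/\nu_0\ge\up^{q_0}(1-\delta/\up)^T$. Each $\xi_c$ is free of $T$ and is integrable under $f_{c,0}$, with mean in $[0,\delta]$. The successive emissions from state $c$ can be read from an independent and identically distributed sequence. The strong law for these $C$ sequences gives $\sum_t\xi_{c_t}(y_t)\le2\delta T$, in both modes of convergence claimed. Now take $\delta$ small in (\ref{eq:den}).

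(b) The proof of Lemma \ref{l:conc}(b) gives $\|\bar\nu-\nu_0\|_1\le\Gamma/T$, so $P_0(\bar\nu/\nu_0<1/2)\le\Gamma/T$. Given $c$, the sum $\sum_t\xi_{c_t}(y_t)$ has mean and variance at most $T\epsilon_T^2$. It therefore exceeds $2T\epsilon_T^2$ with probability at most $1/(T\epsilon_T^2)$. Insert these bounds and $T^{-2}\ge e^{-2T\epsilon_T^2}$ in (\ref{eq:den}).
\end{proof}

\section{Proof of Theorem \ref{t:cons}}

\subsection{Tests without Mixing under the Alternative}

\begin{Lem}\label{l:test}
Let Assumption \ref{a:forget} hold, and fix $\ell\ge1$ and $\epsilon\in(0,1)$. There are constants $a,\kappa,K>0$, depending only on $\ell,\epsilon,s,\up$ and $\Gamma$, with the following property. For every lag set $S\subset[1,aT]$, every $V\subset[0,aT]$ with $|V|\le\ell$, and every $g:\cY^V\to[0,1]$, there is a test $\phi(y_{1:T})$ such that
\[
\eE_0\phi\le Ke^{-\kappa T},\qquad \eE_\theta(1-\phi)\le Ke^{-\kappa T}
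\]
for all $\theta$ with lag set $S$ and $\eE_\theta g\ge\eE_0g+\epsilon$.
\end{Lem}

\begin{proof}
Put $\beta=\epsilon^2/(16\Gamma^2\ell^2)$. Define $\tau>0$ by $\up^{4s\ell\tau}=e^{-\beta}$, and choose an integer $n_0$ with $4e^{-\beta n_0}\le\epsilon/6$.

\emph{Step 1: a set with small boundary.} Let $F_n=\bar S+\dots+\bar S$, with $n$ terms. These sets increase with $n$, and $n+1\le|F_n|\le(n+1)^s$. Choose $n_1\ge n_0$ with $(1+\tau)^{n_1-n_0+1}>(n_1+2)^s$. Then $|F_{n+1}|\le(1+\tau)|F_n|$ for some $n\in[n_0,n_1]$. Set $F=F_n$ and $\Lambda=F+V$. The sizes of both sets are bounded by constants. With $a=1/\{2(n_1+1)\}$, we have $\Lambda\subset[0,T/2]$.

For $j\in S$, the inclusion $F+j\subset F_{n+1}$ gives $|(F+j)\triangle F|\le2\tau|F|$. Hence $|(\Lambda+j)\triangle\Lambda|\le2\ell\tau|F|$. Call $t$ a boundary time if $t-\bar S$ meets both $\Lambda$ and its complement. Such a time lies in $(\Lambda+j)\triangle\Lambda$ for some $j\in S$. The number $m$ of boundary times therefore satisfies $m\le2s\ell\tau|F|$.

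\emph{Step 2: the effect of the surrounding states.} Under $\theta$, the conditional law of $c_\Lambda$ given $c_{\Lambda^c}$ is proportional to
\begin{equation}\label{eq:gibbs}
\prod_{t\in\Lambda+\bar S}p(c_t\mid c_{t-S}).
\end{equation}
Only the factors at boundary times involve $c_{\Lambda^c}$, and their product lies in $[\up^m,1]$. After normalization, any two of these conditional laws thus have ratio at least $\up^{2m}\ge e^{-\beta|F|}$. The stationary law of $c_\Lambda$ is a mixture of them. So for every event $A$ determined by $y_\Lambda$, and every value of $c_{\Lambda^c}$,
\begin{equation}\label{eq:bdry}
P_\theta(A\mid c_{\Lambda^c})\ge e^{-\beta|F|}P_\theta(A).
\end{equation}

\emph{Step 3: a separating event.} Take
\[
A=\Big\{y_\Lambda:\ \frac1{|F|}\sum_{t\in F}g(y_{t+V})\ge\eE_0g+\epsilon/2\Big\},\qquad \gamma=\frac\epsilon6e^{-\beta|F|}.
\]
Lemma \ref{l:conc}(a) gives $P_0(A)\le4e^{-2\beta|F|}\le\gamma$. Under $\theta$, the average defining $A$ lies in $[0,1]$ and, by stationarity, has mean at least $\eE_0g+\epsilon$. Hence $P_\theta(A)\ge\epsilon/2$, and (\ref{eq:bdry}) yields
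\begin{equation}\label{eq:gap}
P_\theta(A\mid c_{\Lambda^c})\ge3\gamma\quad\text{for every value of }c_{\Lambda^c}.
\end{equation}
Since $|F|$ is bounded, $\gamma$ is bounded below by a positive constant.

\emph{Step 4: the test.} Let $I=\{1,\dots,\lfloor T/2\rfloor\}$ and $X_t=1_A(y_{t+\Lambda})$. Reject when $\sum_{t\in I}X_t>2\gamma|I|$. By Lemma \ref{l:conc}(a), the type I error is at most $4\exp\{-|I|\gamma^2/(2\Gamma^2|\Lambda|^2)\}$.

Join distinct $t,t'\in I$ when $t-t'\in\Lambda-\Lambda+\bar S-\bar S$. The degrees of this graph are below $\chi=|\Lambda|^2(s+1)^2$, so it has a proper coloring with $\chi$ colors. Within a color class $J$, the blocks $t+\Lambda$ are disjoint and no transition factor involves two of them. Condition on all hidden states outside these blocks. By (\ref{eq:gibbs}), applied to the union of the blocks, the variables $X_t$, $t\in J$, are then independent. By (\ref{eq:gap}), each has mean at least $3\gamma$.

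If the test accepts, some class satisfies $\sum_{t\in J}(3\gamma-X_t)\ge\gamma|I|/\chi$. Hoeffding's inequality bounds the probability of this by $\chi\exp(-2\gamma^2|I|/\chi^2)$.
\end{proof}

\subsection{Completion of the Proof}

We may assume $\epsilon<1$. Take $a,\kappa$ from Lemma \ref{l:test} with $\epsilon/4$ in place of $\epsilon$. Let $\delta=\min[\kappa/2,\epsilon/\{4(\ell+1)\}]$, and take the corresponding $\cF_T$ from Assumption \ref{a:prior}b. For large $T$ we have $r_T\le aT$.

Let $\phi_T$ be the maximum of the tests of Lemma \ref{l:test} over all lag sets $S\subset[1,aT]$, all $V\subset[0,r_T]$ with $|V|\le\ell$, and all $g$ in the family of Lemma \ref{l:net}. There are $O(T^{s+\ell}e^{\delta T})$ tests, so $\eE_0\phi_T$ decays exponentially.

Let $U=\{\theta:D_{\ell,r_T}(\theta_0,\theta)\ge\epsilon\}$. If $\theta\in U$, $\max S\le aT$ and $f\in\cF_T$, then one of the functions $g$ has $\eE_\theta g-\eE_0g\ge\epsilon/4$. Therefore
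\[
\int_U\eE_\theta(1-\phi_T)\,d\Pi\le Ke^{-\kappa T}+\Pi_F(\cF_T^c)+\Pi_P(\max S>aT)\le e^{-3\beta T}
\]
for some $\beta>0$ and all large $T$. In (\ref{eq:post}), we thus have $\phi_T=0$ and $J_T\le e^{-2\beta T}$ outside events with summable probabilities. Lemma \ref{l:den}(a) gives $I_T\ge e^{-\beta T}$. This proves convergence in probability, and the Borel--Cantelli lemma gives the almost sure statement. \qed

\section{Proof of Theorem \ref{t:rate}}

\subsection{An Inversion Inequality Free of the Order}

The first lemma shows that dependence on the recent past cannot cancel when finitely many hidden states are summed out.

\begin{Lem}\label{l:peel}
Suppose that $p_0>0$ and that no principal minor of any $Q_x$ vanishes. Let $w:\cC\to\mathbb R$ have nonempty support $B$. Let $\Psi$ be a function of $(c_{-q_0},\dots,c_{-1})$ that is not identically zero on $B^{q_0}$. For every finite set $A$ of negative integers,
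\[
\eE_0\Big\{\Psi\prod_{u\in A}w(c_u)\ \Big|\ c_v:v<0,\ v\notin A\Big\}\not\equiv0 .
\]
\end{Lem}

\begin{proof}
Put $\Psi_0=\Psi$ and $\Psi_k=\eE_0\{w(c_{-k})\Psi_{k-1}\mid c_{<-k}\}$. Then $\Psi_k$ is a function of $a=c_{-k-q_0}$ and $x=(c_{-k-q_0+1},\dots,c_{-k-1})$, namely
\[
\Psi_k(a,x)=\sum_{b\in B}Q_x(a,b)\,w(b)\,\Psi_{k-1}(x,b).
\]
The $B\times B$ block of $Q_x$ is invertible. By induction, no $\Psi_k$ vanishes identically on $B^{q_0}$. Choose $k$ with $A\subset[-k,-1]$. Then
\[
\eE_0\Big\{\Psi\,\Psi_k\prod_{u=-k}^{-1}w(c_u)\Big\}=\eE_0\Psi_k^2>0 .
\]
The left side would be zero if the conditional expectation in the statement vanished.
\end{proof}

By Assumption \ref{a:rank}a, there are bounded functions $h_1,\dots,h_C$ with $\int h_af_{b,0}\,d\lambda=1\{a=b\}$. Replacing $h_C$ by $1-\sum_{a<C}h_a$, we may assume $\sum_ah_a=1$. Let $H\ge1$ bound their moduli. Let $\cG$ be any finite class of functions bounded by $H$ that contains $h_1,\dots,h_C$. Write $f_b(g)=\int gf_b\,d\lambda$.

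For a parameter $\theta$, define
\[
M(b,a)=f_b(h_a),\qquad W=\{(-S+\bar S_0-\bar S_0)\cup(-S_0)\}\cap(-\infty,-1].
\]
The rows of $M$ sum to one. The set $W$ contains $-S$ and $-S_0$, lies in $[-\max S-q_0,-1]$, and has at most $s(s+1)^2+s$ elements. Let $\mu_0$ be the true law of $c_W$, so that $\mu_0(z)\ge\up^{|W|}$. For $z\in\cC^W$ and any probability $\mu$ on $\cC^W$, put
\begin{align*}
m_0(g,z)&=\eE_0\Big\{g(y_0)\prod_{u\in W}h_{z_u}(y_u)\Big\}=\mu_0(z)\sum_bp_0(b\mid z)f_{b,0}(g),\\
m_{\theta,\mu}(g,z)&=\sum_{x\in\cC^W}\mu(x)\prod_{u\in W}M(x_u,z_u)\sum_bp(b\mid x)f_b(g).
\end{align*}
Call $\theta$ \emph{$\eta$-compatible} if some $\mu$ satisfies $|m_{\theta,\mu}(g,z)-m_0(g,z)|\le\eta$ for all $g\in\cG$ and all $z$. We do not require $\mu$ to be the stationary law under $\theta$. This will let us take it to be an empirical law. Finally, let
\[
\Delta_\cG=\min_\sigma\Big\{\|p^\sigma-p_0\|+\max_{b\in\cC,\,g\in\cG}|f^\sigma_b(g)-f_{b,0}(g)|\Big\}.
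\]

\begin{Lem}\label{l:inv}
Let Assumptions \ref{a:rank}a and \ref{a:rank}b hold.
\begin{enumerate}[label=(\alph*)]
\item For every $\epsilon>0$ there is $\eta>0$ such that every $\eta$-compatible $\theta$ has $\Delta_\cG\le\epsilon$.
\item There is $K$ such that, for all $\eta>0$, every $\eta$-compatible $\theta$ with $S=S_0$ has $\Delta_\cG\le K\eta$.
\end{enumerate}
The constants depend only on $C,s,\up,\rho,H$, and in (a) on $\epsilon$.
\end{Lem}

\begin{proof}
As $\Delta_\cG\le2+2H$, it suffices to treat small $\eta$. All $O(\cdot)$ terms are uniform in the stated sense.

\emph{Step 1: $M$ is invertible.} Take $g=h_b$ for $b\in\cC$, and let $z$ vary only in coordinate $-q_0$. The numbers $m_0(h_b,z)=\mu_0(z)p_0(b\mid z)$ form a $C\times C$ matrix whose determinant has modulus at least $\rho\,\up^{C|W|}$. The corresponding matrix of $m_{\theta,\mu}$ equals $XM$ for a matrix $X$ with bounded entries. For small $\eta$, $|\det M|$ is therefore bounded below. So $N=M^{-1}$ has bounded entries, and its rows sum to one.

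\emph{Step 2: elimination of $\mu$.} Put $r(b\mid x)=\sum_cp(c\mid x)M(c,b)$. This quantity is bounded, sums to one over $b$, and depends only on $x_{-S}$. Apply $N$ in each coordinate of $W$ to the compatibility inequalities for $g=h_b$. This gives
\[
\mu(x)\,r(b\mid x)=\sum_z\mu_0(z)p_0(b\mid z)\prod_{u\in W}N(z_u,x_u)+O(\eta).
\]
Summing over $b$ gives an expression for $\mu(x)$. Substituting it back, we obtain
\[
\sum_z\mu_0(z)\{p_0(b\mid z)-r(b\mid x)\}\prod_{u\in W}N(z_u,x_u)=O(\eta).
\]
Since $r$ does not involve the coordinates in $W\setminus(-S)$, we may apply $M$ to cancel $N$ in those coordinates. Dividing by their marginal probability, we find, for all $b\in\cC$ and $a\in\cC^{-S}$,
\begin{equation}\label{eq:key}
\eE_0\Big[\{p_0(b\mid c_{-S_0})-r(b\mid a)\}\prod_{u\in-S}N(c_u,a_u)\ \Big|\ c_{W\setminus(-S)}\Big]=O(\eta).
\end{equation}

The true conditional law of $c_{-S}$, given all other states at negative times, is proportional to
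\begin{equation}\label{eq:loc}
\prod_{t\in-S+\bar S_0,\ t<0}p_0(c_t\mid c_{t-S_0}).
\end{equation}
This involves only coordinates in $W$. The conditioning in (\ref{eq:key}) can thus be extended to all negative times outside $-S$.

Consider the integers $0$, $-j_0$ and $-j+e-e'$, for $j_0\in S_0$, $j\in S$ and $e,e'\in\bar S_0$. Label them by the ranks of $j_0,j,e,e'$ in their sets. We call $|S_0|$, $|S|$ and the equalities and inequalities among these labeled integers the \emph{type} of $(S_0,S)$. There are finitely many types. By (\ref{eq:loc}), the left side of (\ref{eq:key}) is a continuous function of $(p_0,N,r)$ that, up to renaming coordinates, depends on the lag sets only through their type.

\emph{Step 3: $M$ approaches the permutation matrices, uniformly as $\eta\to0$.} Suppose not. Then there is a sequence of instances with $\eta\to0$ in which $M$ stays away from these matrices. Pass to a subsequence on which the type is constant and $p_0,M,N,r$ converge. Fix one pair $(S_0,S)$ of that type. The limiting tensor $p_0$ is positive and satisfies Assumption \ref{a:rank}b, and the limiting $N$ is the inverse of the limiting $M$. For the chain with these lags and this tensor, the left side of (\ref{eq:key}) is exactly zero.

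Fix a state $i$. Take $a_u=i$ for all $u$, let $w=N(\cdot,i)$, and let $B\ne\emptyset$ be the support of $w$. By Lemma \ref{l:peel} with $A=-S$, we have $p_0(b\mid z)=r(b\mid a)$ for all $z\in B^{S_0}$ and all $b$. For $x$ with entries in $B$, the $B\times B$ block of $Q_x$ then has identical rows. As this block is invertible, $|B|=1$.

So each column of $N$ has exactly one nonzero entry. An invertible matrix with this property and unit row sums is a permutation matrix. This is a contradiction. From now on we relabel $\theta$ and $\mu$ so that $M$ is close to the identity matrix $\mathrm{Id}$.

\emph{Step 4: if $S=S_0$, then $M-\mathrm{Id}=O(\eta)$.} Lemma \ref{l:peel} with $w\equiv1$ shows that the linear map $\Psi\mapsto\eE_0(\Psi\mid c_{W\setminus(-S_0)})$ is injective on functions of $c_{-S_0}$. Its smallest singular value is bounded below, since there are finitely many types and the admissible tensors form a compact set. Hence (\ref{eq:key}) implies
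\[
\{p_0(b\mid z)-r(b\mid a)\}\prod_{u\in-S_0}N(z_u,a_u)=O(\eta)\qquad\text{for all }z,a\in\cC^{-S_0},\ b\in\cC.
\]
By Step 3, the diagonal entries of $N$ exceed $1/2$ for small $\eta$. Taking $z=a$ gives $r(b\mid a)=p_0(b\mid a)+O(\eta)$. Next let $z$ differ from $a$ only at $-q_0$. Since $|\det Q_x|\ge\rho$, distinct rows of $Q_x$ are separated by a constant. So $|p_0(b\mid z)-p_0(b\mid a)|$ is bounded below for some $b$. It follows that every off-diagonal entry of $N$ is $O(\eta)$. The row sums then give $N-\mathrm{Id}=O(\eta)$, and the claim follows.

\emph{Step 5: conclusion.} Let $\omega=\eta+\max_{a,b}|(M-\mathrm{Id})(a,b)|$. Compatibility gives
\[
\mu(z)\sum_bp(b\mid z)f_b(g)=\mu_0(z)\sum_bp_0(b\mid z)f_{b,0}(g)+O(\omega).
\]
Taking $g=h_a$ and summing over $a$ shows $\mu=\mu_0+O(\omega)$. Since $\mu_0$ is bounded below, the individual equations for $g=h_a$ then show $\|p-p_0\|=O(\omega)$. For general $g\in\cG$, we obtain $\sum_bp_0(b\mid z)\{f_b(g)-f_{b,0}(g)\}=O(\omega)$. Inverting one matrix $Q_x$ gives $\Delta_\cG=O(\omega)$. Steps 3 and 4 now yield (a) and (b), respectively.
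\end{proof}

\subsection{Construction of the Tests}

\begin{Lem}\label{l:test2}
Under the assumptions of Theorem \ref{t:rate}, there are constants $K,\kappa>0$ with the following property. For all large $T$, every class $\cG$ as above and every $\eta>0$, there is a test $\phi$ such that
\[
\eE_0\phi\le KT^s|\cG|e^{-\kappa T\eta^2},\qquad \eE_\theta(1-\phi)\le K|\cG|e^{-\kappa T\eta^2}
\]
for all $\theta$ that have $\max S\le(1/2-\zeta)T$ and are not $\eta$-compatible.
\end{Lem}

\begin{proof}
Let $I$ consist of the last $\lfloor2\zeta T\rfloor$ observation times. Assumption \ref{a:rate}a implies $q_0\le(1/2-\zeta)T$. Hence $t+W\subset[1,T]$ for all $t\in I$ and all admissible $S$. Define
\[
Z_S(g,z)=\frac1{|I|}\sum_{t\in I}g(y_t)\prod_{u\in W}h_{z_u}(y_{t+u}).
\]
Reject if $|Z_S(g,z)-m_0(g,z)|>\eta/2$ for some $S$, $g$ and $z$. The type I bound follows from Lemma \ref{l:conc}(a), after rescaling, and a union bound.

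Now fix $\theta$, and use its own lag set $S$. Given the hidden states, $Z_S(g,z)$ has mean
\[
\bar Z(g,z)=\frac1{|I|}\sum_{t\in I}f_{c_t}(g)\prod_{u\in W}M(c_{t+u},z_u).
\]
Each observation occurs in at most $|W|+1$ summands. By McDiarmid's inequality, $|Z_S-\bar Z|\le\eta/4$ outside probability $2e^{-\kappa T\eta^2}$. Let $\hat\mu$ be the empirical law of $c_{t+W}$, $t\in I$. Then
\[
\bar Z(g,z)-m_{\theta,\hat\mu}(g,z)=\frac1{|I|}\sum_{t\in I}\Big\{f_{c_t}(g)-\sum_bp(b\mid c_{t-S})f_b(g)\Big\}\prod_{u\in W}M(c_{t+u},z_u).
\]
All $u\in W$ are negative, so the summands are bounded martingale differences under $\theta$. This average also has modulus at most $\eta/4$ outside probability $2e^{-\kappa T\eta^2}$. If both bounds hold for all $g,z$ and the test accepts, then $\theta$ is $\eta$-compatible with $\mu=\hat\mu$. This proves the type II bound.
\end{proof}

Given a $\delta$-net of a set $\cF$, we let $\cG$ consist of the $h_a$ and the functions $1\{\tilde f_c>f_{b,0}\}$, for all centers $\tilde f$ and all $b,c\in\cC$. Thus $|\cG|\le C+C^2\cN(\delta,\cF,d)$. If $d(f,\tilde f)\le\delta$, the indicator $g=1\{\tilde f_c>f_{b,0}\}$ satisfies $\|f_c-f_{b,0}\|_1\le2|f_c(g)-f_{b,0}(g)|+2\delta$. Hence
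\begin{equation}\label{eq:DG}
\Delta(\theta_0,\theta)\le2\Delta_\cG+2\delta\qquad\text{for }f\in\cF.
\end{equation}

\subsection{Completion of the Proof}

In each part we use (\ref{eq:post}) and Lemma \ref{l:den}(b).

(i) We may assume $\epsilon\le\rho$. Take $\eta$ from Lemma \ref{l:inv}(a) for $\epsilon/8$. Build $\cG$ from the sieve $\cF_T$ of Assumption \ref{a:prior}b, with $\delta=\min(\epsilon/8,\kappa\eta^2/2)$. By (\ref{eq:DG}), no $\theta$ with $f\in\cF_T$ and $\Delta\ge\epsilon$ is $\eta$-compatible. Both errors in Lemma \ref{l:test2}, and $\Pi_F(\cF_T^c)$, decay exponentially in $T$. The lower bound on $I_T$ is $e^{-o(T)}$. Hence $\Pi(\Delta\ge\epsilon\mid y_{1:T})\to0$.

Influences are invariant under relabeling, so the triangle inequality gives
\begin{equation}\label{eq:infl}
|\delta_j(p)-\delta_j(p_0)|\le\Delta(\theta_0,\theta).
\end{equation}
By Assumption \ref{a:rank}c, $\Delta<\rho$ therefore forces $S\supseteq S_0$.

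(ii) Build $\cG$ from $\cF'_T$ with $\delta=\epsilon_T$, and take $\eta=K_1\epsilon_T$. For a large constant $K_1$, both errors in Lemma \ref{l:test2} are at most $e^{-7T\epsilon_T^2}$. By Lemma \ref{l:inv}(b) and (\ref{eq:DG}), there is $K$ such that no $\theta$ with $S=S_0$, $f\in\cF'_T$ and $\Delta>K\epsilon_T$ is $\eta$-compatible. For $U=\{S=S_0,\Delta>K\epsilon_T\}\cup\{S\supsetneq S_0\}$, we obtain
\[
\eE_0J_T\le\Pi_P(S=S_0)\big(2e^{-7T\epsilon_T^2}+e^{-6T\epsilon_T^2}\big).
\]
This is negligible relative to the lower bound on $I_T$. Part (i) excludes the remaining lag sets. The bound on $D_V$ is Lemma \ref{l:conc}(b).

(iii) By part (i), we may restrict attention to $\Delta<(1-\bar\delta)/(2s)$. On this set, (\ref{eq:infl}) gives $\sum_{j\in S}\delta_j(p)\le(1+\bar\delta)/2$. Lemma \ref{l:conc}(a) thus applies under $\theta$ as well, with $2/(1-\bar\delta)$ in place of $\Gamma$.

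For each $V\subset[0,T/2]$ with $|V|\le\ell$, take the family of Lemma \ref{l:net} for $\cF'_T$ and $\delta=\epsilon_T$. There are $\exp\{O(T\epsilon_T^2)\}$ pairs $(V,g)$. Reject if, for some pair, the average of $g(y_{t+V})$ over $1\le t\le T/2$ exceeds $\eE_0g+K\epsilon_T/8$. Suppose $K\ge4(\ell+1)$, $f\in\cF'_T$ and $D_{\ell,T/2}>K\epsilon_T$. Then some pair has $\eE_\theta g-\eE_0g\ge K\epsilon_T/4$. For large $K$, both errors are therefore at most $e^{-7T\epsilon_T^2}$, and $\eE_0J_T\le2e^{-7T\epsilon_T^2}$. Since $I_T\ge\frac12e^{-6T\epsilon_T^2}$ with probability tending to one, the result follows. \qed

\section{Proof of Proposition \ref{p:lim}}

(i) Take states $\{0,1\}$, known emissions $y_t=c_t$, and $\up=2^{-12}$. The truth is a sequence of independent fair tosses, with $S_0=\{1\}$. For $k\ge3$, let $\vartheta_k$ be the independent model with $S=\{1\}$ and success probability $1/2+1/k$. Let $\theta_q$ have lags $\{1,\dots,q\}$, with $p(1\mid x)=1-\up$ if $x$ contains at least $3q/4$ ones, and $p(1\mid x)=1/2$ otherwise.

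We first show that $D_1(\theta_0,\theta_q)\ge1/2$ for all $q$ from some $q^*$ on. Generate the stationary chain by $c_t=1\{U_t\le p(1\mid c_{<t})\}$ for $t\ge1$, with independent uniform $U_t$, and put $n=q3^q$. Outside probability $(1-2^{-q})^{3^q}$, some block of $q$ consecutive times in $[1,n]$ has all $U_t\le1/2$. Outside probability $n2^q\up^{q/4}=q(3/4)^q$, no block of $q$ consecutive times in $[1,n]$ has more than $q/4$ values $U_t>1-\up$. On both events, induction shows that $c_t=1\{U_t\le1-\up\}$ from the start of the first-mentioned block until time $n+1$. Hence $P_{\theta_q}(c_{n+1}=1)\ge1-\up-o(1)$, which proves the claim.

Give half the prior mass to the $\vartheta_k$, with weights proportional to $e^{-k}$. Give the other half to the $\theta_q$, $q\ge q^*$, with weights proportional to $e^{-q}$. Assumptions \ref{a:forget} and \ref{a:prior} hold.

Let $q=\lceil16\log T\rceil$. Outside $P_0$-probability $Te^{-q/8}\le1/T$, no observed block of length $q$ contains $3q/4$ or more ones. Then $R_{\theta_q}\ge\up^q$, so the second half of the prior contributes at least $T^{-K}$ to $I_T$, for a constant $K$. The Hellinger affinity of a single toss under $\vartheta_k$ and $\theta_0$ is at most $1-1/(2k^2)$. Thus
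\[
\eE_0\Big(\sum_{k\ge3}e^{-k}R_{\vartheta_k}\Big)^{1/2}\le\sum_{k\ge3}e^{-k/2-T/(2k^2)}=O\big(e^{-T^{1/3}/2}\big).
\]
The first half is negligible in comparison, and $\Pi(D_1\ge1/2\mid y_{1:T})\to1$ in probability.

(ii) Let states and observations take the values $\pm1$, with
\[
p(b\mid c_{t-q}=a)=(1+\alpha ab)/2,\qquad f_c(y)=(1+\beta cy)/2,\qquad 0<\alpha,\beta<1 .
\]
The residue classes modulo $q$ are independent, and each contains at most two observation times. Single observations are uniform, and a pair at distance $q$ has mass function $(1+\alpha\beta^2yy')/4$. The choices $(\alpha,\beta^2)=(1/2,1/4)$ and $(1/4,1/2)$ thus give the same law to $y_{1:T}$. Both satisfy (\ref{eq:dob}) and Assumption \ref{a:rank}. However, $\eE(y_0y_{2q})=\alpha^2\beta^2$ equals $1/16$ in the first case and $1/32$ in the second.

(iii) Take three positive, linearly independent emission mass functions $f_0$ on a set of three points. Let $\{c_t\}$ be the first order chain with transition matrix $Q$, and define $N$ for small $\eta>0$, where
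\[
Q=\begin{pmatrix}1/4&1/2&1/4\\1/2&1/4&1/4\\1/3&1/3&1/3\end{pmatrix},\qquad
N=\begin{pmatrix}1&0&0\\0&1-\eta&\eta\\0&\eta&1-\eta\end{pmatrix}.
\]
Here $\det Q=-1/48$. Given the chain, draw $c'_t$ independently from $N(c_t,\cdot)$. If $c'_t=1$, then $c_t=1$. If $c'_{t-1}=1$, then $c_{t-1}$ is known. If $c'_{t-1}\in\{2,3\}$, the values $c_t=2$ and $c_t=3$ are equally likely given $c'_{<t}$. In all cases, the law of $c_t$ given $c'_{\le t}$ depends only on $(c'_{t-1},c'_t)$. Hence $\{c'_t\}$ is a stationary second order Markov chain, with transition probabilities at least $1/4$.

For small $\eta$, the entries of $f=N^{-1}f_0$ are mass functions. By linear independence, they are not a permutation of the entries of $f_0$. Since $Nf=f_0$, emitting from $f_{c'_t}$ produces the same observed process as emitting from $f_{c_t,0}$. \qed

\section*{References}

\refmark Alexandrovich, G., Holzmann, H., and Leister, A. (2016). Nonparametric identification and maximum likelihood estimation for hidden Markov models. \emph{Biometrika}, 103, 423--434.

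\refmark Chazottes, J.-R., Collet, P., K\"ulske, C., and Redig, F. (2007). Concentration inequalities for random fields via coupling. \emph{Probability Theory and Related Fields}, 137, 201--225.

\refmark Chazottes, J.-R., Moles, J., Redig, F., and Ugalde, E. (2020). Gaussian concentration and uniqueness of equilibrium states in lattice systems. arXiv:2006.05320.

\refmark Chazottes, J.-R. and Redig, F. (2022). Relative entropy, Gaussian concentration and uniqueness of equilibrium states. \emph{Entropy}, 24. arXiv:2112.11326.

\refmark De Castro, Y., Gassiat, E., and Lacour, C. (2016). Minimax adaptive estimation of nonparametric hidden Markov models. \emph{Journal of Machine Learning Research}, 17.

\refmark Gassiat, E. and Rousseau, J. (2014). About the posterior distribution in hidden Markov models with unknown number of states. \emph{Bernoulli}, 20, 2039--2075.

\refmark Ghosal, S., Ghosh, J. K., and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. \emph{Annals of Statistics}, 28, 500--531.

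\refmark Kontorovich, L. and Ramanan, K. (2008). Concentration inequalities for dependent random variables via the martingale method. \emph{Annals of Probability}, 36, 2126--2158.

\refmark Moss, D. and Rousseau, J. (2024). Efficient Bayesian estimation and use of cut posterior in semiparametric hidden Markov models. \emph{Electronic Journal of Statistics}, 18. arXiv:2203.06081.

\refmark Ost, G. and Takahashi, D. Y. (2023). Sparse Markov models for high-dimensional inference. \emph{Journal of Machine Learning Research}, 24. arXiv:2202.08007.

\refmark Sarkar, A. and Dunson, D. B. (2018). Bayesian higher order hidden Markov models. arXiv:1805.12201.

\refmark Schwartz, L. (1965). On Bayes procedures. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete}, 4, 10--26.

\refmark Shen, W., Tokdar, S. T., and Ghosal, S. (2013). Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. \emph{Biometrika}, 100, 623--640.

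\refmark Toom, A. L. (1980). Stable and attractive trajectories in multicomponent systems. In \emph{Multicomponent Random Systems}, 549--575. Dekker, New York.

\refmark Vernet, E. (2015a). Posterior consistency for nonparametric hidden Markov models with finite state space. \emph{Electronic Journal of Statistics}, 9, 717--752.

\refmark Vernet, E. (2015b). Non parametric hidden Markov models with finite state space: posterior concentration rates. arXiv:1511.08624.

\end{document}
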